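# SHARP GAUSSIAN HARNACK, ISOPERIMETRIC AND WASSERSTEIN-∞ BOUNDS FOR DIFFUSIONS WITH CONCAVE RADIAL DRIFT PROFILES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider diffusions with nondegenerate additive isotropic noise and a Lipschitz drift whose expansion at each distance is bounded by a given profile. The drift may be time-dependent and non-gradient. We prove one inequality comparing the probabilities of two separated sets, from two starting points, with a tail probability of a scalar diffusion built from the profile. Neither the dimension nor the Lipschitz constant of the drift enters. The inequality contains a Harnack inequality in Gaussian-quantile form, a Gaussian isoperimetric inequality for transition laws, and a Wasserstein-∞ bound equal to twice a median of the scalar diffusion. For concave profiles, all three constants are optimal at every horizon and in every dimension. This extends the sharp inequalities of Bakry and Ledoux from linear profiles to drifts that contract only at large distances. The comparison also holds exactly for discrete-time chains with isotropic Gaussian noise, without smoothness. The proof combines Ehrhard's inequality with optional stopping.

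## 1 INTRODUCTION

A sampler driven by a learned score has a drift that need not be a gradient, and its derivatives are rarely under control. One can often still bound how fast the drift separates two points. We ask what such a bound implies about the output law, and with which constants.

Consider the diffusion on $\mathbb R^d$

$$\mathrm dX_t=b_t(X_t)\,\mathrm dt+\sigma_t\,\mathrm dB_t,\qquad 0\le t\le T,\tag{1}$$

with scalar $\sigma_t>0$. We say that $b$ has *radial profile* $\beta$ if

$$\Big\langle b_t(x)-b_t(y),\frac{x-y}{\|x-y\|}\Big\rangle\le\beta_t(\|x-y\|),\qquad x\ne y.\tag{2}$$

For the profiles $2A-mr$ and $\min\{Lr,2A-mr\}$, Anonymous (2027) found the optimal finite-time $W_1$ bound. Its proof uses reflection coupling, and its extremal drift is a scalar double well.

Reflection coupling suits $W_1$ because it controls a mean separation. It does not by itself control likelihood ratios of rare events or bottlenecks within a transition law. Its separation is unbounded, so it gives no $W_\infty$ bound either. Sharp estimates for these three quantities are classical when the profile is linear. We obtain them for concave profiles.

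**The comparison bound.** Let $\Phi$ be the standard Gaussian distribution function. Using the same noise coefficient as in (1), define the scalar model

$$\mathrm dY^\rho_t=g_t(Y^\rho_t)\,\mathrm dt+\sigma_t\,\mathrm dW_t,\qquad g_t(y)=\tfrac12\operatorname{sgn}(y)\,\beta_t(2|y|),\qquad Y_0^\rho=\rho/2.\tag{3}$$

If $\|x-y\|\le\rho$ and $E,F$ are disjoint sets at distance at least $r$, then

$$\Phi^{-1}\big(\mathbb P_x(X_T\in E)\big)+\Phi^{-1}\big(\mathbb P_y(X_T\in F)\big)\le2\,\Phi^{-1}\big(\mathbb P(Y_T^\rho\ge r/2)\big).$$

The case $r=0$ is a Harnack inequality, and $\rho=0$ is an isoperimetric inequality. Choosing $r$ to make the right side vanish bounds $W_\infty$. For the two profiles above, the optimal $W_1$ bound is twice the *mean* of $Y_T^\rho$. The optimal $W_\infty$ bound turns out to be twice its *median*.

**Contributions.**

(i) *A dimension-free comparison theorem.* The inequality holds for Lipschitz drifts and profiles (Theorem 2.3). A discrete version holds for Gaussian-noise chains with arbitrary moduli of continuity (Theorem 2.5).

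(ii) *Three optimal constants.* For concave profiles, we determine the worst-case Gaussian Harnack constant, Gaussian isoperimetric constant and $W_\infty$ distance for transition laws (Corollary 2.4).

(iii) *Long times and learned denoisers.* For constant noise and a time-independent profile satisfying an integrability condition, we obtain isoperimetry for non-reversible invariant laws, optimal for concave profiles, and a drift-error bound in every $W_p$ (Section 4.1). For reverse heat flow with a bounded Lipschitz denoiser, the isoperimetric constant has a closed form (Section 4.2).

### 1.1 Related work

**Radial comparison.** Reflection coupling (Lindvall & Rogers, 1986; Eberle, 2016) and two-point maximum principles (Andrews & Clutterbuck, 2011) compare linear quantities with a scalar model. Conforti (2024) applies reflection coupling to logarithmic transforms of semigroups. We take from Anonymous (2027) the question of optimality over a radial class, and the use of odd scalar drifts as witnesses.

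**Sharp Gaussian inequalities.** Under a constant curvature bound, Bakry & Ledoux (1996) proved Gaussian isoperimetry for transition laws and a Lipschitz bound on $\Phi^{-1}(P_tf)$. Related Harnack inequalities are due to Wang (1997), Bakry et al. (2015) and Altschuler & Chewi (2025). Bok et al. (2024) give Gaussian trade-off bounds for contractive iterations. These results correspond to linear profiles. Sharp isoperimetry under curvature, dimension and diameter conditions (Milman, 2015) starts from assumptions on the density. So do Lipschitz transport methods for nonconvex potentials (Brigati & Pedrotti, 2025; Conforti & Eichinger, 2025). Condition (2) concerns only the drift. Our main tool is the inequality of Ehrhard (1983), in the heat-flow form of Borell (2003).

**Contraction only at large distances.** Luo & Wang (2016) bound $W_p$ with Hölder dependence on small initial distances. Monmarché (2023) obtains linear dependence for large noise. Monmarché (2026) shows that, for nonconvex scalar potentials, synchronous coupling fails to contract for large $p$. Monmarché & Wang (2025) study log-Sobolev inequalities for non-reversible invariant laws. Bravo et al. (2025) and Pedrotti (2026) give entropy or Rényi bounds for chains that are not contractive.

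Closest to our consequences is the preprint arXiv:2612.47142. For semiconvex potentials whose gradient is dissipative at large distances, it proves time-uniform log-Sobolev and Gaussian-type isoperimetric inequalities, together with decaying Rényi bounds. We remove the gradient assumption and the dependence on a derivative bound. We also identify the optimal constants in (ii), which to our knowledge were not known for general concave profiles.

## 2 Setup and Main Results

### 2.1 Diffusions and drift profiles

**Assumption 2.1** (Regularity)**.** The coefficients are Borel, and:

(i) **Noise.** $\sigma_t$ lies between two positive constants on $[0,T]$.

(ii) **Drift.** $\|b_t(0)\|$ and $\operatorname{Lip}(b_t)$ are bounded on $[0,T]$.

(iii) **Profile.** $\beta_t:[0,\infty)\to\mathbb R$ satisfies $\beta_t(0)\ge0$, and $\beta_t(0)$ and $\operatorname{Lip}(\beta_t)$ are bounded on $[0,T]$.

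The bounds in (ii) appear in none of our estimates. With $\operatorname{sgn}(0)=0$, equation (3) has a unique weak solution, and the law of $Y_T^\rho$ is equivalent to Lebesgue measure. Both facts follow from Girsanov's theorem. Write $P_{s,t}$ for the transition kernel of (1), and $P=P_{0,T}$.

Let $S_t(\rho)$ be the probability that $Y^\rho$ has not hit zero by time $t$. Until that hit, $R=2Y^\rho$ solves $\mathrm dR=\beta_t(R)\,\mathrm dt+2\sigma_t\,\mathrm dW$, the comparison equation of reflection coupling. Oddness of $g_t$ and the strong Markov property give

$$\mathbb P(Y_t^\rho\ge0)=\tfrac12+\tfrac12S_t(\rho),\qquad t>0.\tag{4}$$

**Definition 2.2** (Gaussian mean)**.** For $p,q\in(0,1]$, put

$$M(p,q)=\Phi\Big(\tfrac12\Phi^{-1}(p)+\tfrac12\Phi^{-1}(q)\Big).$$

Put $M(p,q)=0$ if $pq=0$.

The function $M$ is lower semicontinuous and nondecreasing in each argument. Let $\varphi=\Phi'$ and $I=\varphi\circ\Phi^{-1}$. Let $E^r$ be the open $r$-neighborhood of $E$, and let $\mu^+(E)=\liminf_{r\downarrow0}(\mu(E^r)-\mu(E))/r$ be its boundary measure.

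### 2.2 Sharp comparison

**Theorem 2.3** (Gaussian comparison)**.** *Suppose Assumption 2.1 and (2) hold. Let $\|x-y\|\le\rho$, and let $E,F\subset\mathbb R^d$ be disjoint Borel sets at distance at least $r\ge0$. Then*

$$M\big(P(x,E),P(y,F)\big)\le\mathbb P(Y_T^\rho\ge r/2).\tag{5}$$

*If every $\beta_t$ is concave, then for each $d,T,\rho,r$ the right side is the supremum of the left side over all such drifts, points and sets.*

Three functionals of the model give the main consequences:

$$\Theta(\rho)=2\Phi^{-1}\Big(\frac{1+S_T(\rho)}2\Big),\qquad\Gamma(r)=2\Phi^{-1}\big(\mathbb P(Y_T^0<r/2)\big),\qquad k=\liminf_{r\downarrow0}\frac{\Gamma(r)}r.$$

When the density of $Y_T^0$ is continuous at zero, $k$ is $\sqrt{2\pi}$ times its value there.

**Corollary 2.4** (Harnack, isoperimetric and transport bounds)**.** *Suppose Assumption 2.1 and (2) hold, and let $\|x-y\|\le\rho$.*

*(i) For every Borel $u:\mathbb R^d\to[0,1]$,*

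$$Pu(x)\le\Phi\big(\Phi^{-1}(Pu(y))+\Theta(\rho)\big).\tag{6}$$

*(ii) For $\mu=\delta_xP$, every Borel $E$ and every $r>0$,*

$$\mu(E^r)\ge\Phi\big(\Phi^{-1}(\mu(E))+\Gamma(r)\big),\qquad\mu^+(E)\ge k\,I(\mu(E)).\tag{7}$$

*(iii) The transition laws satisfy*

$$W_\infty(\delta_xP,\delta_yP)\le2\operatorname{median}(Y_T^\rho).\tag{8}$$

*If every $\beta_t$ is concave, then $\Theta(\rho)$, $\Gamma(r)$, $k$ and the bound (8) are each optimal over the drift class, in every dimension.*

For $\beta(r)=-mr$ the model is Gaussian, and (6)–(7) are the inequalities of Bakry & Ledoux (1996).

By Blackwell's theorem, (6) says that $(\delta_xP,\delta_yP)$ is the image of $(\mathcal N(\Theta(\rho),1),\mathcal N(0,1))$ under a Markov kernel (Dong et al., 2022). These two Gaussians are at total variation distance $S_T(\rho)$. Thus the total variation bound from reflection coupling also controls every Rényi divergence:

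$$D_\alpha(\delta_xP\,\|\,\delta_yP)\le\tfrac\alpha2\,\Theta(\rho)^2,\qquad\alpha\ge1.\tag{9}$$

Likewise, (7) implies the log-Sobolev inequality $\operatorname{Ent}_\mu(f^2)\le2k^{-2}\int\|\nabla f\|^2\,\mathrm d\mu$ (Ledoux, 1999).

**Scope of optimality.** The witnesses for (5) are half-spaces of equal probability. We do not determine the worst case at each unequal pair of probabilities. The Rényi and log-Sobolev constants above are not claimed to be optimal.

### 2.3 Discrete time

Consider a chain

$$X_j=G_j(X_{j-1})+\sqrt{h_j}\,\xi_j,\qquad1\le j\le n,\tag{10}$$

with $h_j>0$, independent standard Gaussian vectors $\xi_j$, and Borel maps $G_j:\mathbb R^{d_{j-1}}\to\mathbb R^{d_j}$. The dimension may change between steps, and the proof uses this freedom. Suppose

$$\|G_j(x)-G_j(y)\|\le\omega_j(\|x-y\|),\tag{11}$$

where $\omega_j:[0,\infty)\to[0,\infty)$ is nondecreasing and $\omega_j(0)=0$. A jump at zero is allowed. With independent standard Gaussian scalars $\eta_j$, the model is

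$$Y_j=f_j(Y_{j-1})+\sqrt{h_j}\,\eta_j,\qquad f_j(y)=\tfrac12\operatorname{sgn}(y)\,\omega_j(2|y|),\qquad Y_0=\rho/2.$$

**Theorem 2.5** (Comparison for chains)**.** *Suppose (10)–(11) hold with $n\ge1$. For $\|x-y\|\le\rho$ and disjoint Borel sets $E,F$ at distance at least $r\ge0$,*

$$M\big(\mathbb P_x(X_n\in E),\mathbb P_y(X_n\in F)\big)\le\mathbb P(Y_n\ge r/2).\tag{12}$$

*If every $\omega_j$ is concave, equality is attained for each $\rho$ and $r$.*

For example, a gradient step of size $h\le1/m$, with weight decay $m$ and gradients clipped to norm $A$, has $\omega(r)=(1-hm)r+2hA$ for $r>0$. This modulus is concave, and no smoothness of the loss is needed.

## 3 Proof Outline

We prove Theorem 2.5 first and pass to continuous time by splitting. The maps $G_j$ act only on distances, so the work lies in the noise steps. A backward induction proves the case $r=0$. That case then serves as the boundary condition in a forward induction for $r>0$.

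### 3.1 Scalar comparison and upper bounds

Let $H_\tau$ denote convolution with $\mathcal N(0,\tau\,\mathrm{Id})$, in any dimension. Ehrhard's inequality says that the relation

$$M\big(u(z_1),v(z_2)\big)\le w\Big(\frac{z_1+z_2}2\Big)\tag{13}$$

survives applying $H_\tau$ to $u,v,w$, provided it holds for all $z_1,z_2\in\mathbb R$. For us, $z_1+z_2$ is a distance, so (13) is available only on a half-plane. The following lemma replaces the missing half by a boundary condition.

**Lemma 3.1** (Ehrhard's inequality on a half-plane)**.** *Let $u,v,w:\mathbb R\to[0,1]$ be Borel and $h>0$. Suppose that:*

*(a) (13) holds whenever $z_1+z_2>0$;*

*(b) $M(H_\tau u(z),H_\tau v(-z))\le H_\tau w(0)$ for all $z\in\mathbb R$ and $0<\tau\le h$.*

*Then $H_hu,H_hv,H_hw$ satisfy (13) whenever $z_1+z_2\ge0$.*

*Proof sketch.* Maximize $M(H_\tau u(z_1),H_\tau v(z_2))$ over pairs with a given midpoint. By Ehrhard's inequality, the result is a subsolution of the linear heat equation. Optional stopping on the half-line compares it with $H_\tau w$ (Appendix A). □

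**Backward induction.** We propagate a bound $M(u(x),1-u(y))\le w(\|x-y\|/2)$ from the terminal time to time zero. In a noise step, Lemma 3.1 applies on each line parallel to $x-y$. Condition (b) reduces to $M(p,1-p)\le\frac12$. The transverse noise is then averaged out, because $\{M\le c\}$ is convex for $c\ge\frac12$.

**Forward induction.** For $r>0$ the right side of (12) can be below $\frac12$, where this convexity fails. Instead, Gaussian isoperimetry replaces the last noise step by a 1-Lipschitz map into $\mathbb R$ followed by scalar noise. Condition (a) comes from the induction hypothesis. Condition (b) is the case $r=0$ for the modified chain (Appendix B).

### 3.2 Sharpness

For a concave profile, the model drift itself satisfies (2). Copies started at $\pm\rho/2$ are mirror images in law. The half-lines $(r/2,\infty)$ and $(-\infty,-r/2)$ therefore have equal probabilities, and $M(p,p)=p$ gives equality in (5). Appendix D approximates the possible jump of $g_t$ at zero and adds the other coordinates.

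## 4 Long Times and Learned Denoisers

### 4.1 Time-uniform bounds and drift error

Let $\sigma$ and $\beta$ be independent of time, while $b$ may still depend on it. Assume

$$Z:=\int_0^\infty\varrho(r)\,\mathrm dr<\infty,\qquad\varrho(r)=\exp\Big(\frac1{2\sigma^2}\int_0^r\beta(u)\,\mathrm du\Big).\tag{14}$$

Put $s(t)=\liminf_{\rho\downarrow0}S_t(\rho)/\rho$ and $K(t)=Z\,s(t)$.

**Proposition 4.1.** *Suppose (2) and (14) hold, and Assumption 2.1 holds on every finite interval.*

*(i) Every law $\mu=\delta_xP_{0,t}$ with $t>0$ satisfies*

$$\mu^+(E)\ge\frac{\sqrt{2\pi}}Z\,I(\mu(E)).\tag{15}$$

*An autonomous drift has a unique invariant law with finite first moment, and this law satisfies (15). For concave $\beta$, the constant is optimal both as a time-uniform constant and over invariant laws.*

*(ii) The function $K$ is nonincreasing, and $\int_0^\infty K(t)\,\mathrm dt\le Z^2/(2\sigma^2)$.*

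*(iii) Let $\mu_t$ be the law of (1). Let $\widehat\mu_t$ be the law of a diffusion with the same noise and a drift $\widehat b$ satisfying Assumption 2.1(ii). For $1\le p\le\infty$, if the error norm below is integrable on $[0,T]$, then*

$$W_p(\widehat\mu_T,\mu_T)\le K(T)\,W_p(\widehat\mu_0,\mu_0)+\int_0^TK(T-t)\,\|\widehat b_t-b_t\|_{L^p(\widehat\mu_t)}\,\mathrm dt.\tag{16}$$

If the learned drift has the profile, the two diffusions can exchange roles. Then (16) with $p=2$ bounds the $W_2$ sampling error by the $L^2$ drift error under the true marginals, with no derivative bound in the constant.

For $\beta(r)=2A-mr$ with $m>0$, and $\chi=A^2/(m\sigma^2)$, completing the square gives the optimal isoperimetric constant

$$\frac{\sqrt{2\pi}}Z=\frac{\sqrt{2m}}\sigma\cdot\frac{e^{-\chi}}{2\Phi(\sqrt{2\chi})}.\tag{17}$$

Let $\kappa$ be the optimal $W_1$ Lipschitz coefficient of Anonymous (2027). Appendix E shows that

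$$K(t)\le\big(\sqrt2+2\sqrt{\pi\chi}\big)\,e^\chi\,\kappa(t-1/m),\qquad t\ge1/m.\tag{18}$$

Since $W_p\ge W_1$, no class-wide $W_p$ coefficient is smaller than $\kappa(t)$. Hence, for this profile, the optimal exponential contraction rate is the same for all $1\le p\le\infty$. We do not claim that the prefactor in (16) is optimal.

### 4.2 Reverse heat flow with a bounded denoiser

Consider the sampler

$$\mathrm dX_t=\frac{D_t(X_t)-X_t}{v_{\max}-t}\,\mathrm dt+\mathrm dB_t,\qquad X_0\sim\mathcal N(0,v_{\max}\mathrm{Id}),\tag{19}$$

stopped when the remaining variance $v_{\max}-t$ equals $v\in(0,v_{\max})$.

**Corollary 4.2.** *Suppose the denoiser $D$ is Borel, uniformly Lipschitz in space, and bounded in norm by $a$. Put $c=a/\sqrt v$. For Borel sets $E,F$ at distance at least $2z\sqrt v>0$, the output law $\mu$ satisfies*

$$M(\mu(E),\mu(F))\le\tfrac12\big(1-\Phi(z-c)+e^{2cz}\Phi(-z-c)\big).\tag{20}$$

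*Consequently, for every Borel $E$,*

$$\mu^+(E)\ge\sqrt{2\pi/v}\,\big(\varphi(c)-c\,\Phi(-c)\big)\,I(\mu(E)).\tag{21}$$

*In every dimension, both constants are optimal among those valid for all such denoisers and all $v_{\max}$.*

No accuracy of the denoiser is assumed. If two regions at distance $2z\sqrt v$ receive equal mass, at least $\Phi(z-c)-e^{2cz}\Phi(-z-c)$ of the mass falls outside both. This is a diffusion counterpart of the isoperimetric obstruction for Lipschitz generators (Salmona et al., 2022). For the mixture $\frac12\mathcal N(-a,v)+\frac12\mathcal N(a,v)$, the midpoint cut has isoperimetric ratio $\sqrt{2\pi/v}\,\varphi(c)$. The constant in (21) is smaller by a factor asymptotic to $c^2$ as $c\to\infty$.

## 5 Conclusion

For concave profiles, one scalar diffusion determines the worst Gaussian Harnack constant, the worst Gaussian isoperimetric constant and the worst $W_\infty$ expansion. Higher dimension and non-gradient drifts do not make them worse. Ehrhard's inequality lets the Gaussian mean of two probabilities obey the same scalar comparison that reflection coupling gives for total variation. We leave open the exact Poincaré and log-Sobolev constants, and the exact $W_p$ bounds for $1<p<\infty$.

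## Reproducibility Statement

All results are theoretical, and their proofs are in Appendices A–F. The Gaussian inequalities used as inputs are stated in Appendix A.

## AI Use Statement

The results and text were produced by an AI model.

## References

J. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. *IEEE Transactions on Information Theory*, 2025.

B. Andrews and J. Clutterbuck. Proof of the fundamental gap conjecture. *Journal of the American Mathematical Society*, 24, 2011.

Anonymous. Sharp Wasserstein-1 stability for diffusions under radial drift bounds. Submitted to ICLR, 2027.

D. Bakry, I. Gentil, and M. Ledoux. On Harnack inequalities and optimal transportation. *Annali della Scuola Normale Superiore di Pisa*, 14, 2015.

D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae*, 123, 1996.

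J. Bok, W. Su, and J. Altschuler. Shifted interpolation for differential privacy. *ICML*, 2024.

C. Borell. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30, 1975.

C. Borell. The Ehrhard inequality. *Comptes Rendus Mathématique*, 337, 2003.

M. Bravo, J. P. Flores-Mella, and C. Guzmán. Mixing times and privacy analysis for the projected Langevin algorithm under a modulus of continuity. *Journal of Machine Learning Research*; preprint 2025.

G. Brigati and F. Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. *Electronic Communications in Probability*, 30, 2025.

G. Conforti. Weak semiconvexity estimates for Schrödinger potentials and logarithmic Sobolev inequality for Schrödinger bridges. *Probability Theory and Related Fields*, 189, 2024.

G. Conforti and K. Eichinger. A coupling approach to Lipschitz transport maps. arXiv:2502.01353, 2025.

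J. Dong, A. Roth, and W. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society B*, 84, 2022.

A. Eberle. Reflection couplings and contraction rates for diffusions. *Probability Theory and Related Fields*, 166, 2016.

A. Ehrhard. Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica*, 53, 1983.

J. M. Harrison. *Brownian Motion and Stochastic Flow Systems*. Wiley, 1985.

M. Ledoux. Concentration of measure and logarithmic Sobolev inequalities. *Séminaire de Probabilités XXXIII*, 1999.

T. Lindvall and L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. *Annals of Probability*, 14, 1986.

D. Luo and J. Wang. Exponential convergence in $L^p$-Wasserstein distance for diffusion processes without uniformly dissipative drift. *Mathematische Nachrichten*, 289, 2016.

E. Milman. Sharp isoperimetric inequalities and model spaces for the curvature-dimension-diameter condition. *Journal of the European Mathematical Society*, 17, 2015.

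P. Monmarché. Wasserstein contraction and Poincaré inequalities for elliptic diffusions with high diffusivity. *Annales Henri Lebesgue*, 6, 2023.

P. Monmarché. Long-time $L^p$ Wasserstein contraction for diffusion processes without global dissipativity. arXiv:2603.00773, 2026.

P. Monmarché and S. Wang. Logarithmic Sobolev inequalities for non-equilibrium steady states. *Potential Analysis*, 2025.

F. Pedrotti. Entropy-Wasserstein regularization, defective local concentration and a cutoff criterion beyond non-negative curvature. arXiv:2601.13259, 2026.

A. Salmona, V. De Bortoli, J. Delon, and A. Desolneux. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.

V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36, 1965.

V. N. Sudakov and B. S. Tsirelson. Extremal properties of half-spaces for spherically invariant measures. *Journal of Soviet Mathematics*, 9, 1978.

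*Uniform functional inequalities, Wasserstein and entropic contraction for Langevin diffusion without global dissipativity.* Preprint, arXiv:2612.47142.

F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probability Theory and Related Fields*, 109, 1997.

---

**Appendix guide.** Appendix A proves Lemma 3.1, and Appendix B proves the inequality for chains. Appendix C passes to diffusions and derives Corollary 2.4. Appendix D proves optimality. Appendices E and F prove the results of Section 4.

## A Ehrhard's Inequality on a Half-Plane

### A.1 Gaussian facts

We use four facts, with $\tau>0$ throughout.

**(G1) Isoperimetry** (Borell, 1975; Sudakov & Tsirelson, 1978). If Borel sets $E,F\subset\mathbb R^d$ are at distance at least $r>0$, then pointwise

$$H_\tau\mathbf 1_F\le\Phi\big(-\Phi^{-1}(H_\tau\mathbf 1_E)-r/\sqrt\tau\big).$$

**(G2) Lipschitz bound** (Bakry & Ledoux, 1996). If a Borel function $u:\mathbb R^d\to[0,1]$ is neither a.e. $0$ nor a.e. $1$, then $\sqrt\tau\,\Phi^{-1}(H_\tau u)$ is 1-Lipschitz. This is the Neyman–Pearson lemma for two Gaussian translates.

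**(G3) Ehrhard's inequality** (Ehrhard, 1983; Borell, 2003). If Borel $u,v,w:\mathbb R\to[0,1]$ satisfy (13) for all $z_1,z_2$, then so do $H_\tau u,H_\tau v,H_\tau w$. This is the inequality for Borel sets in $\mathbb R^2$, applied to the strict subgraphs of $\Phi^{-1}(u(z_1+\sqrt\tau\,\cdot))$ and $\Phi^{-1}(v(z_2+\sqrt\tau\,\cdot))$.

**(G4) Convexity.** For $c\ge\frac12$, the set $\{(p,q)\in[0,1]^2:M(p,q)\le c\}$ is closed and convex. The case $c=1$ is trivial. Otherwise, put $\theta=2\Phi^{-1}(c)\ge0$. The set is the region under $p\mapsto\Phi(\theta-\Phi^{-1}(p))$, whose derivative $-\exp(\theta\Phi^{-1}(p)-\theta^2/2)$ is nonincreasing.

### A.2 Proof of Lemma 3.1

If $u$ or $v$ vanishes a.e., the conclusion is trivial. If neither vanishes a.e. and one equals $1$ a.e., then (b) forces $w=1$ a.e., and the conclusion is again trivial. We may therefore apply (G2) to both $u$ and $v$.

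For $\tau>0$, define

$$V_\tau(z)=\sup_{z_1+z_2=2z}M\big(H_\tau u(z_1),H_\tau v(z_2)\big).$$

Set $V_0=w$ on $(0,\infty)$ and $V_0=1$ on $(-\infty,0]$. By (a), the triple $u,v,V_0$ satisfies (13) everywhere.

Shifting $z_1$ and $z_2$ by the same amount and using (G2) shows that $V_\tau$ is $(2\pi\tau)^{-1/2}$-Lipschitz for $\tau>0$. In particular it is Borel. Fact (G3) now gives

$$V_{\tau+\delta}\le H_\delta V_\tau,\qquad\tau\ge0,\ \delta>0.$$

Put $\Delta_\tau=V_\tau-H_\tau w$, with $H_0w=w$. Then $|\Delta_\tau|\le1$ and $\Delta_{\tau+\delta}\le H_\delta\Delta_\tau$. Moreover, $\Delta_0=0$ on $(0,\infty)$. Condition (b) gives $\Delta_\tau(0)\le0$ for $0<\tau\le h$. Since $H_\tau w$ is also $(2\pi\tau)^{-1/2}$-Lipschitz,

$$\Delta_\tau(z)\le|z|/\sqrt\tau,\qquad z\in\mathbb R,\ 0<\tau\le h.\tag{22}$$

Fix $z>0$, and let $W$ be Brownian motion started at $z$. For $\delta=h/N$, the sequence $\Delta_{h-j\delta}(W_{j\delta})$, $0\le j\le N$, is a bounded submartingale. Let $J$ be the first $j$ with $W_{j\delta}\le0$, or $N$ if there is none. Optional stopping gives

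$$\Delta_h(z)\le\mathbb E\,\Delta_{h-J\delta}(W_{J\delta}).\tag{23}$$

Let $\zeta$ be the first zero of $W$, so that $\mathbb P(\zeta=h)=0$. On $\{\zeta>h\}$, the variable in (23) is $\Delta_0(W_h)=0$.

On $\{\zeta<h\}$, the path is almost surely negative on open intervals arbitrarily soon after $\zeta$. Hence $J\delta\to\zeta$ and $W_{J\delta}\to0$ as $N\to\infty$. By (22), the variable in (23) has nonpositive upper limit.

The reverse Fatou lemma gives $\Delta_h(z)\le0$. The case $z=0$ is (b). □

## B Comparison for Chains

### B.1 Backward induction

**Lemma B.1.** *For every chain (10)–(11) with $n\ge1$, every Borel $u:\mathbb R^{d_n}\to[0,1]$ and $\|x-y\|\le\rho$,*

$$M\big(\mathbb E_xu(X_n),\,1-\mathbb E_yu(X_n)\big)\le\mathbb P(Y_n\ge0).$$

*Proof.* Say that $w:\mathbb R\to[0,1]$ *controls* $u$ if $w$ is nondecreasing, $w(-z)=1-w(z)$, and

$$M(u(x),1-u(y))\le w(\|x-y\|/2)\qquad\text{for all }x,y.$$

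The inequality is automatic for $x=y$, since $M(p,1-p)\le\frac12$. In particular, $w_*=\mathbf 1_{(0,\infty)}+\frac12\mathbf 1_{\{0\}}$ controls every $u$.

*Map step.* If $w$ controls $u$, then $w\circ f_j$ controls $u\circ G_j$. This follows from (11), because $f_j$ is odd and nondecreasing.

*Noise step.* We claim that $H_hw$ controls $H_hu$ whenever $w$ controls $u$. Monotonicity and the symmetry of $w$ are preserved by $H_h$. Fix $x\ne y$, with midpoint $o$ and direction $e=(x-y)/\|x-y\|$. For $\xi\perp e$, put

$$u^\xi(z)=u(o+\xi+ze),\qquad v^\xi(z)=1-u(o+\xi-ze).$$

The points defining $u^\xi(z_1)$ and $v^\xi(z_2)$ are at distance $|z_1+z_2|$. Thus $u^\xi,v^\xi,w$ satisfy condition (a) of Lemma 3.1. Condition (b) holds because $H_\tau v^\xi(-z)=1-H_\tau u^\xi(z)$ and $H_\tau w(0)=\frac12$. At $z=\|x-y\|/2$, the lemma gives

$$M\big(H_hu^\xi(z),H_hv^\xi(z)\big)\le H_hw(z).$$

The right side is at least $\frac12$ and does not depend on $\xi$. By (G4), we may average the two arguments over a centered Gaussian $\xi$ in $e^\perp$ with covariance $h\,\mathrm{Id}$. Their averages are $H_hu(x)$ and $1-H_hu(y)$, which proves the claim.

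Start from $u$ and $w_*$, and apply the noise step and then the map step for $j=n,\dots,1$. It follows that $x\mapsto\mathbb E_xu(X_n)$ is controlled by $z\mapsto\mathbb E[w_*(Y_n)\mid Y_0=z]$. The latter function is nondecreasing. Since $Y_n$ has a density, its value at $\rho/2$ is $\mathbb P(Y_n\ge0)$. □

Taking $u=\mathbf 1_E$ and using $F\subset E^c$ proves (12) for $r=0$.

### B.2 Forward induction

We prove (12) for $r>0$ by induction on $n$. Let $U$ and $U'$ have the laws of $G_n(X_{n-1})$ from $x$ and from $y$, respectively. Put $\widetilde Y=f_n(Y_{n-1})$ and $h=h_n$.

*Map step.* We first show that

$$M\big(\mathbb P(U\in E),\mathbb P(U'\in F)\big)\le\mathbb P(\widetilde Y\ge r/2)\quad\text{whenever }\operatorname{dist}(E,F)\ge r>0.\tag{24}$$

For $n=1$, all three variables are deterministic. The left side vanishes unless $U\in E$ and $U'\in F$. In that case $r\le\omega_1(\rho)=2\widetilde Y$, and the right side is $1$.

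For $n>1$, the preimages $G_n^{-1}(E)$ and $G_n^{-1}(F)$ are disjoint, and we may assume both are nonempty. Let $r'\ge0$ be their distance. For every $t>r'$, some pair of points from the two preimages is at distance below $t$, so (11) gives $\omega_n(t)\ge r$. Therefore

$$\{Y_{n-1}>r'/2\}\subset\{\widetilde Y\ge r/2\}.$$

The left side of (24) is at most $\mathbb P(Y_{n-1}\ge r'/2)$, by the induction hypothesis if $r'>0$ and by Lemma B.1 if $r'=0$. Since $Y_{n-1}$ has a density, (24) follows.

*Noise step.* Fix $E,F$ at distance at least $r>0$. We may assume both have positive Lebesgue measure, since otherwise the left side of (12) vanishes. By (G2),

$$\ell=\sqrt h\,\Phi^{-1}(H_h\mathbf 1_E)$$

is finite and 1-Lipschitz. Define

$$u(z)=\mathbb P(\ell(U)\ge z),\qquad v(z)=\mathbb P(\ell(U')\le-z),\qquad w(z)=\mathbb P(\widetilde Y\ge z).$$

The definition of $\ell$ and (G1) give

$$\begin{aligned}\mathbb P_x(X_n\in E)&=\mathbb E\,\Phi\big(\ell(U)/\sqrt h\big)=H_hu(0),\\\mathbb P_y(X_n\in F)&\le\mathbb E\,\Phi\big(-(\ell(U')+r)/\sqrt h\big)=H_hv(r).\end{aligned}\tag{25}$$

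We check the hypotheses of Lemma 3.1. If $z_1+z_2>0$, the sets $\{\ell\ge z_1\}$ and $\{\ell\le-z_2\}$ are at distance at least $z_1+z_2$. Thus (24) gives (a).

For (b), fix $\tau>0$ and replace the last step of the chain by the scalar step

$$X_n'=\ell(G_n(X_{n-1}))+\sqrt\tau\,\eta,\qquad\eta\sim\mathcal N(0,1).$$

The map $\ell\circ G_n$ still has modulus $\omega_n$, so the corresponding model ends at $\widetilde Y+\sqrt\tau\,\eta_n$. Lemma B.1 for this chain, with the test function $\mathbf 1_{[z,\infty)}$, reads

$$M\big(H_\tau u(z),H_\tau v(-z)\big)\le\mathbb P(\widetilde Y+\sqrt\tau\,\eta_n\ge0)=H_\tau w(0).$$

This is (b). Lemma 3.1 at $(z_1,z_2)=(0,r)$ and (25) now bound the left side of (12) by $H_hw(r/2)=\mathbb P(Y_n\ge r/2)$. □

## C Continuous Time

### C.1 Weak limits

**Lemma C.1.** *Let $\mu_N\Rightarrow\mu$, $\nu_N\Rightarrow\nu$ and $Y_N\Rightarrow Y$. Suppose $M(\mu_N(E),\nu_N(F))\le\mathbb P(Y_N\ge r/2)$ whenever $\operatorname{dist}(E,F)\ge r>0$. Then $M(\mu(E),\nu(F))\le\mathbb P(Y\ge r/2)$ for all disjoint Borel sets at distance at least $r\ge0$.*

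*Proof.* For $0<2\varepsilon<r$, the open sets $E^\varepsilon,F^\varepsilon$ are at distance at least $r-2\varepsilon$. The portmanteau theorem, together with monotonicity and lower semicontinuity of $M$, gives

$$M(\mu(E),\nu(F))\le\mathbb P(Y\ge r/2-\varepsilon).$$

Let $\varepsilon\downarrow0$. For $r=0$, approximate $E$ and $F$ from inside by compact sets, which are at positive distance. □

### C.2 Proof of (5)

First suppose $\beta_t(0)=0$ for all $t$, so that $g_t$ is Lipschitz. Put $t_j=jT/N$. Let $G_j$ be the flow map of $\dot x=b_t(x)$ over $[t_{j-1},t_j]$, and let $h_j=\int_{t_{j-1}}^{t_j}\sigma_t^2\,\mathrm dt$.

Let $\omega_j$ be the flow map of $\dot r=\beta_t(r)$ over the same interval. It is nondecreasing and fixes zero. Condition (2) and scalar ODE comparison give (11). The associated $f_j$ is the flow map of $\dot y=g_t(y)$. Theorem 2.5 therefore applies to the splitting schemes for (1) and (3).

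Write $Q_t=\int_0^t\sigma_u\,\mathrm dB_u$, and let $\underline t$ be the last grid point not exceeding $t$. The interpolated scheme satisfies

$$X_t^N=x+\int_0^tb_u(X_u^N)\,\mathrm du+Q_{\underline t}.$$

If $L$ bounds $\operatorname{Lip}(b_t)$, Gronwall's inequality gives

$$\sup_{t\le T}\|X_t^N-X_t\|\le e^{LT}\sup_{t\le T}\|Q_t-Q_{\underline t}\|\longrightarrow0\quad\text{a.s.}$$

The same argument applies to the model. Lemma C.1 proves (5) in this case.

For a general profile, take $n$ larger than the Lipschitz bounds of $b$ and $\beta$, and put

$$\beta_t^n(r)=\min\{nr,\beta_t(r)\}.\tag{26}$$

Then $b$ has profile $\beta^n$, which is $n$-Lipschitz and vanishes at zero. Let $g^n$ and $Y^{\rho,n}$ be the corresponding model drift and process. We have $|g_t-g_t^n|\le\beta_t(0)/2$, and $g^n\to g$ pointwise. By Girsanov's theorem and bounded convergence,

$$\mathrm{KL}\big(\operatorname{Law}Y^\rho_T\,\|\,\operatorname{Law}Y_T^{\rho,n}\big)\le\int_0^T\frac{\mathbb E\,|g_t-g_t^n|^2(Y_t^\rho)}{2\sigma_t^2}\,\mathrm dt\longrightarrow0.\tag{27}$$

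Apply (5) with $\beta^n$ and let $n\to\infty$. □

### C.3 The inequalities in Corollary 2.4

*(i)* For $\lambda\in(0,1)$, apply (5) with $E=\{u>\lambda\}$, $F=E^c$ and $r=0$. By (4), the right side is $\Phi(\Theta(\rho)/2)\ge\frac12$. Integrating over $\lambda$ and using (G4) gives $M(Pu(x),1-Pu(y))\le\Phi(\Theta(\rho)/2)$, which is (6).

*(ii)* Apply (5) with $x=y$, $\rho=0$ and $F=(E^r)^c$. The right side is $\Phi(-\Gamma(r)/2)$, which gives the first inequality in (7). Letting $r\downarrow0$ gives the second.

*(iii)* Let $r=2\operatorname{median}(Y_T^\rho)$, which is nonnegative by (4). For closed $E$, take $F=\{z:\operatorname{dist}(z,E)>r\}$. The right side of (5) is $\frac12$, and $M(p,q)\le\frac12$ implies $p+q\le1$. Hence

$$P(x,E)\le P\big(y,\{z:\operatorname{dist}(z,E)\le r\}\big)\qquad\text{for all closed }E.$$

By Strassen (1965), this condition is equivalent to the existence of a coupling at distance at most $r$ almost surely. □

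## D Sharpness

**Odd extensions.** Let $\psi$ be concave on $[0,\infty)$ with $\psi(0)=0$, and put $f(y)=\frac12\operatorname{sgn}(y)\psi(2|y|)$. Then

$$f(y)-f(y')\le\psi(y-y'),\qquad y>y'.\tag{28}$$

For $y\ge0\ge y'$, this is midpoint concavity. For $y>y'\ge0$, subadditivity gives $f(y)-f(y')\le\frac12\psi(2(y-y'))\le\psi(y-y')$. Oddness covers the remaining case.

**Chains.** If $\omega_j$ is concave, (28) and monotonicity show that $G_j(x)=f_j(x_1)e_1$ satisfies (11). Start at $\pm(\rho/2)e_1$, and take

$$E=\{x_1>r/2\},\qquad F=\{x_1<-r/2\}.\tag{29}$$

Both probabilities in (12) equal $\mathbb P(Y_n\ge r/2)$. This completes the proof of Theorem 2.5.

**Diffusions.** If $\beta_t$ is concave, so is $\beta_t^n$ in (26). Define the Lipschitz drift

$$b_t^n(x)=\big(g_t^n(x_1),-nx_2,\dots,-nx_d\big).\tag{30}$$

Put $\delta=|x_1-y_1|$ and $R=\|x-y\|\ge\delta$. By (28),

$$\langle b_t^n(x)-b_t^n(y),x-y\rangle\le\delta\beta_t^n(\delta)-n(R^2-\delta^2)\le R\beta_t^n(R).$$

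The last step holds because $u\mapsto u(\beta_t^n(u)+nu)$ is a product of nonnegative nondecreasing functions. Thus $b^n$ satisfies (2).

From $\pm(\rho/2)e_1$, both sets in (29) have probability $\mathbb P(Y_T^{\rho,n}\ge r/2)$. By (27), this converges to the right side of (5). This completes the proof of Theorem 2.3.

**The constants in Corollary 2.4.** For the drifts (30), the test $u=\mathbf 1_{\{x_1>0\}}$ requires a constant in (6) that converges to $\Theta(\rho)$. From the origin, the set $\{x_1\le-r/2\}$ has a quantile gain in (7) that converges to $\Gamma(r)$.

The $W_\infty$ distance is at least the difference between the medians of the first coordinates, namely $2\operatorname{median}(Y_T^{\rho,n})$. These medians converge, because $Y_T^\rho$ has a unique median. Hence (8) is optimal.

Finally, suppose $\mu^+(E)\ge k'I(\mu(E))$ throughout the class. Let $F_n$ be the distribution function of $Y_T^{0,n}$. Testing on half-spaces shows that the continuous function $\Phi^{-1}\circ F_n$ has lower right derivative at least $k'$ everywhere. It vanishes at zero, so $2\Phi^{-1}(F_n(r/2))\ge k'r$. Letting $n\to\infty$ gives

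$$\Gamma(r)\ge k'r\qquad(r>0),\tag{31}$$

and therefore $k'\le k$. □

## E Time-Uniform Bounds

Under (14), the model is a positive recurrent scalar diffusion with invariant law $\pi_*(\mathrm dy)=Z^{-1}\varrho(2|y|)\,\mathrm dy$. Its absolute value is a continuous strong Markov process. Run one copy of that process from zero and a stationary copy independently until they meet, and together afterwards. The first never exceeds the second, so

$$\mathbb P(|Y_t^0|<q)\ge\pi_*((-q,q))\qquad(t\ge0,\ q>0).\tag{32}$$

The right side is $(2q/Z)(1+o(1))$ as $q\downarrow0$.

**Proof of Proposition 4.1(ii).** Monotonicity is inherited from $t\mapsto S_t(\rho)$. The nonnegative function

$$\psi(r)=\frac1{2\sigma^2}\int_0^r\frac1{\varrho(u)}\int_u^\infty\varrho(z)\,\mathrm dz\,\mathrm du$$

solves $2\sigma^2\psi''+\beta\psi'=-1$. Apply Itô's formula to $\psi(2Y^\rho)$, stopped at zero and at a large level, and let that level tend to infinity. The mean hitting time of zero is then at most $\psi(\rho)$, that is, $\int_0^\infty S_t(\rho)\,\mathrm dt\le\psi(\rho)$. Fatou's lemma gives $\int_0^\infty s(t)\,\mathrm dt\le\psi'(0)=Z/(2\sigma^2)$. In particular, $K(t)\le Z^2/(2\sigma^2t)$.

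**Proof of (iii).** Fix $t>0$ and $\rho>0$. Write $S=S_t(\rho)$ and $q=\operatorname{median}(Y_t^\rho)$. By (4), $\mathbb P(0<Y_t^\rho<q)=S/2$. Restrict to paths that have hit zero, and use the strong Markov property, symmetry and (32). This gives

$$\frac S2\ge\frac{1-S}2\,\pi_*((-q,q)).$$

Along a sequence $\rho\downarrow0$ realizing $s(t)$, it follows that $\limsup2q/\rho\le K(t)$.

Divide a segment $[x,y]$ into $\lceil\|x-y\|/\rho\rceil$ pieces, apply (8) to each, and let $\rho\downarrow0$ along this sequence. For every starting time $t_0$, we obtain

$$W_\infty(\delta_xP_{t_0,t_0+t},\delta_yP_{t_0,t_0+t})\le K(t)\|x-y\|.$$

Integrating a measurable selection of these couplings shows that $P_{t_0,t_0+t}$ is $K(t)$-Lipschitz in every $W_p$. If $L$ bounds $\operatorname{Lip}(b_t)$ on $[0,T]$, synchronous coupling improves the coefficient on that interval to $\widetilde K=\min\{K,e^{LT}\}$, with $\widetilde K(0)=e^{LT}$.

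For $t_j=jT/N$, synchronous coupling and the inequalities of Gronwall and Minkowski give

$$W_p\big(\widehat\mu_{t_j},\widehat\mu_{t_{j-1}}P_{t_{j-1},t_j}\big)\le e^{LT/N}\int_{t_{j-1}}^{t_j}\|\widehat b_t-b_t\|_{L^p(\widehat\mu_t)}\,\mathrm dt.$$

Apply $P_{t_j,T}$ to both laws, which costs a factor $\widetilde K(T-t_j)$, and sum over $j$. The sum bounds $W_p(\widehat\mu_T,\widehat\mu_0P_{0,T})$. Since $\widetilde K$ is bounded and monotone, dominated convergence as $N\to\infty$ bounds this distance by the integral in (16). The triangle inequality adds the initial term.

**Proof of (i).** Theorem 2.3 and (32) give, for $\mu=\delta_xP_{0,t}$ and sets at distance at least $r>0$,

$$M(\mu(E),\mu(F))\le\pi_*([r/2,\infty)).\tag{33}$$

The density of $\pi_*$ at zero is $1/Z$, so (15) follows as in Section C.3.

For autonomous $b$, the kernel $P_{0,t}$ is a strict $W_1$ contraction for large $t$. Its unique fixed point with finite first moment is invariant, by the semigroup property. Since $K(t)\to0$, the laws $\delta_xP_{0,t}$ converge to it. Lemma C.1 transfers (33), and hence (15), to this law.

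Now let $\beta$ be concave. A time-uniform constant $k'$ satisfies (31) at every horizon. Since $Y_T^0\Rightarrow\pi_*$, letting $T\to\infty$ and then $r\downarrow0$ gives $k'\le\sqrt{2\pi}/Z$.

Under the invariant law of (30), the half-space $\{x_1\le0\}$ has mass $\frac12$ and boundary measure $1/Z_n$, where $Z_n$ is (14) for $\beta^n$. Monotone convergence gives $Z_n\uparrow Z$, which proves optimality over invariant laws. □

**Proof of (18).** Let $R$ be $2Y^\rho$ absorbed at zero, with $\beta(r)=2A-mr$. Anonymous (2027, equations (51) and (62)) proves, after rescaling, that

$$S_{1/m}(r)\le\frac{\sqrt m}\sigma\Big(\frac1{\sqrt{2\pi}}+\sqrt\chi\Big)r,\qquad\mathbb ER_t\le\kappa(t)\rho.$$

The Markov property gives $S_t(\rho)=\mathbb E\,S_{1/m}(R_{t-1/m})$. Combining these with the bound $Z\le2\sigma\sqrt{\pi/m}\,e^\chi$ from (17) proves (18). □

## F Reverse Diffusion Example

*Proof of Corollary 4.2.* Put $\tau=1/(v_{\max}-t)$ and $\theta_\tau=\tau X_t$. Itô's formula and this time change turn (19) into

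$$\mathrm d\theta_\tau=D_t(\theta_\tau/\tau)\,\mathrm d\tau+\mathrm d\widetilde B_\tau,$$

where $\widetilde B$ is standard Brownian motion. The initial law is that of Brownian motion at time $1/v_{\max}$. Extend the process to $[0,1/v_{\max}]$ with zero drift and $\theta_0=0$.

The extended drift satisfies Assumption 2.1 and has profile $\beta\equiv2a$. The output is $v\theta_{1/v}$. The model drift is $a\operatorname{sgn}(y)$, so $|Y^0|$ is reflected Brownian motion with drift $a$, started at zero. Its distribution function is (Harrison, 1985)

$$\mathbb P(|Y_\tau^0|<y)=\Phi\Big(\frac{y-a\tau}{\sqrt\tau}\Big)-e^{2ay}\,\Phi\Big(\frac{-y-a\tau}{\sqrt\tau}\Big).$$

Sets at distance $2z\sqrt v$ for the output are at distance $2z/\sqrt v$ for $\theta$. Theorem 2.3 with $\rho=0$, $\tau=1/v$ and $y=z/\sqrt v$ gives (20).

The derivative of $\Phi(z-c)-e^{2cz}\Phi(-z-c)$ at $z=0$ is $2(\varphi(c)-c\,\Phi(-c))$. As in Section C.3, this gives (21).

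For optimality, choose denoisers whose drift in the $\theta$ variable is $\max\{-a,\min\{n\theta_1,a\}\}\,e_1$. Let $n\to\infty$ and $v_{\max}\to\infty$. The Girsanov estimate (27) shows that the first coordinate of $\theta_{1/v}$ converges in total variation to $Y^0_{1/v}$. The half-space arguments of Appendix D then apply to both (20) and (21). □
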